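\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\Force}{\textsc{Force}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}_K}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Vst}{V^\star}
\newcommand{\cat}{\mathsf{cat}}
\newcommand{\what}{\widehat{w}}
\newcommand{\vt}{\widetilde{v}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\Otil}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{First-Order Regret in Linear MDPs: A Short Proof}
\author{Claude}
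\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{force} proved that their algorithm \Force{} has regret $\Otil(\sqrt{d^3H^3\Vst_1K}+d^{3.5}H^3)$ over $K$ episodes of a linear MDP with dimension $d$, horizon $H$ and optimal value $\Vst_1$. We give a short, self-contained proof of this theorem for the same algorithm, with the slightly better bound $\mathcal{O}(\sqrt{d^3H^3\Vst_1K}\,\log(HK/\delta))$. The probabilistic part of the proof is two applications of Markov's inequality and a union bound. The proof still works when the Catoni estimator in \Force{} is replaced by the sample mean, so a computationally efficient least squares algorithm has the same guarantee.
\end{abstract}

\section{Introduction}

When rewards are hard to reach, even the best policy earns little, and a learning agent has little to lose in each episode. \emph{First-order} regret bounds express this by replacing the usual $\sqrt K$ with $\sqrt{\Vst_1K}$, where $\Vst_1$ is the value of the optimal policy.

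\paragraph{First-Order Regret with Linear Features.}
\citet{force} obtained the first such bound for linear MDPs. Their algorithm, \Force{}, runs optimistic value iteration. It divides each sample by an optimistic estimate of its second moment, and it averages the results with the robust estimator of \citet{catoni}.

Their analysis is long. A confidence bound for the Catoni estimator has to hold for data-dependent directions, value functions and tuning parameters. To get one, they cover all three and study how the root of Catoni's equation moves under perturbation. To sum the bonuses, they then use Freedman's inequality twice, count the rounds with large leverage, and solve a self-bounding inequality for the regret.

\paragraph{Contributions and Techniques.}
We prove their main theorem by a shorter route.

\begin{thm}[Informal]
With high probability, \Force{} satisfies $\Reg\le\Otil(\sqrt{d^3H^3\Vst_1K})$, with no additive term. The same holds if its Catoni estimates are replaced by sample means.
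\end{thm}

Three observations shorten the proof.
\begin{enumerate}
\item \emph{The Catoni root never has to be perturbed.} To bound the root, it is enough to know the sign of the estimating function at one point. We get the sign from a single exponential inequality. That inequality has no variance hypothesis, so it can be made uniform first and applied to data-dependent quantities afterwards.
\item \emph{The weights of \Force{} already control the tails.} Each sample is divided by a quantity that contains its own exploration bonus. Hence the Catoni parameter needs no lower bound, and the confidence bound needs no additive term.
\item \emph{A bonus is a small multiple of the value plus a leverage term.} This follows from the AM--GM inequality. It gives a multiplicative recursion that bounds the regret of each episode directly in terms of $\Vst_1$.
\end{enumerate}
The complete proof is in Appendices~\ref{app:tech} and~\ref{app:regret}. It quotes no lemma from earlier work.

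\section{Related Work}

\paragraph{First-Order Regret in RL.}
Problem-dependent bounds of this kind for tabular MDPs go back to \citet{zanette}. Small-loss bounds with general function classes are studied by \citet{wang} and \citet{bakhtiari}. The work closest to ours is \citet{force}. The algorithm is theirs. So is an idea that we rely on, namely that later optimistic values exceed earlier ones by at most a constant factor (their Lemma~B.4). We reprove it in \eqref{eq:mono}.

\paragraph{Sharper Leading Terms in Linear MDPs.}
Building on \citet{he}, the algorithms of \citet{li}, \citet{huang} and \citet{zhao} have better leading terms than \Force{}. The most recent of these bounds is $\Otil(d\sqrt{H^2\Vst_1K}+d^5H^4)$ \citep[Corollary~5.5]{zhao}. Its proof uses pessimistic value functions, a second-moment regression, rare policy switches, reference-advantage decompositions and self-normalized Bernstein inequalities. We need none of these, and we do not match its leading term. Because of its additive term, that bound does not imply the theorem of \citet{force}, as the case $\Vst_1K=d^5H^4$ shows. Like \citet{zhao}, we run a deterministic induction on one unconditional event.

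\paragraph{Weighted and Robust Estimation.}
\citet{zhou} showed that putting the uncertainty of a sample into its weight controls the range term in Bernstein's inequality. Our second observation is that \Force{} already has such weights. Controlling Catoni's estimating function uniformly over a class is the approach of \citet{brownlees}. Subtracting the exact log-moment generating function is a standard device; see \citet{zhang}. The value class that we cover is that of \citet{jin}.

\paragraph{Regret Decompositions.}
Recursions that lose a factor $1+1/H$ per step appear in \citet{azar}. \citet{lee} replace square-root bonuses by linear ones with a free parameter in tabular MDPs. Our final summation is the elliptic potential argument of \citet{abbasi}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|x\|_A=\sqrt{x^\top Ax}$, and $\mathcal{B}^d$ for the Euclidean unit ball. The symbol $\lesssim$ hides universal constants. Inequalities between functions are pointwise. As usual, functions are assumed measurable and the algorithm's maxima over actions are assumed attained.

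\subsection{Linear Markov Decision Processes}
An episode starts in a fixed state $s_1$ and lasts $H$ steps. The rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ are known and need not be linear. The transition kernels $P_h$ are unknown, and we write $P_hV(s,a)=\int V(s')\,P_h(\mathrm ds'\mid s,a)$. The optimal values satisfy $\Vst_{H+1}=0$ and $\Vst_h(s)=\sup_a(r_h+P_h\Vst_{h+1})(s,a)\in[0,H]$.

In episode $k$ the learner plays a policy $\pi_k$ and observes $(s_{h,k},a_{h,k})_h$. Let $V_1^\pi$ be the expected return of a policy $\pi$, and abbreviate $\Vst_1=\Vst_1(s_1)$. The regret is
\[
\Reg=\sum_{k=1}^K\big(\Vst_1-V_1^{\pi_k}\big).
\]
Since rewards are nonnegative, $\Reg\le\Vst_1K$.

\begin{defn}[Linear MDP; \citealp{jin}]
There are a known map $\phi:\mathcal S\times\mathcal A\to\mathcal B^d$ and unknown $\R^d$-valued signed measures $\mu_h$ such that $P_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}$ and $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$.
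\end{defn}

Put $\phi_{h,k}=\phi(s_{h,k},a_{h,k})$. For $V:\mathcal S\to[0,H]$, the vector $\theta_h[V]=\int V\,\mathrm d\mu_h$ satisfies
\[
P_hV=\ip{\phi}{\theta_h[V]},\qquad\|\theta_h[V]\|_2\le H\sqrt d .
\]

\subsection{Catoni Estimation}
\begin{defn}[Catoni Estimator]
Let $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2)$. Set $\psi_\alpha(y)=\psi(\alpha y)/\alpha$ for $\alpha>0$, and $\psi_0(y)=y$. The \emph{Catoni estimate} of $X_1,\dots,X_n$ with parameter $\alpha\ge0$ is the root of the strictly decreasing function $z\mapsto\sum_\tau\psi_\alpha(X_\tau-z)$. It is $0$ if $n=0$.
\end{defn}

The parameter $\alpha=0$ gives the sample mean.

\section{First-Order Regret of \Force{}}

\paragraph{Parameters.}
Let $M=\max\{d,H,K\}$. \Force{} uses $\amax=K^2$, $\epsilon_k=\beta^2/(Kk^2)$, and
\[
\beta=6\sqrt{c\,d^2\log M+\log(2HK/\delta)},\qquad
K_0=\big\lfloor c'\big(d^2\log M+\log(2HK/\delta)\big)\big\rfloor .
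\]
\citet{force} leave the universal constants unspecified. We fix any $c\ge100$ and $c'\ge15000c$, which ensures $K_0-1\ge400\beta^2$.\footnote{Their pseudocode uses the letter $c$ for both constants. Our reading follows the proof of their Lemma~B.2, where the warm-up length $K_{\mathrm{init}}$, our $K_0$, is an unspecified constant multiple of $\beta^2$.}

\paragraph{Algorithm Description.}
Each past sample carries a weight $\sigma_{h,\tau}^{-2}$, defined below. At the start of episode $k$, set
\[
\Sigma_h^k=\sum_{\tau<k}\sigma_{h,\tau}^{-2}\phi_{h,\tau}\phi_{h,\tau}^\top,\qquad
\Lambda_h^k=H^{-2}I+\Sigma_h^k,\qquad
b_h^k(s,a)=\beta\|\phi(s,a)\|_{(\Lambda_h^k)^{-1}} .
\]
For $v\in\mathcal B^d$, let $\vt=(k-1)(\Lambda_h^k)^{-1}v$. Let $\cat_h^k(v)$ be the Catoni estimate with data and parameter
\begin{equation}\label{eq:data}
X_\tau=\frac{\ip{\vt}{\phi_{h,\tau}}\,V_{h+1}^k(s_{h+1,\tau})}{\sigma_{h,\tau}^2}\quad(\tau<k),\qquad
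\alpha=\min\Big\{\frac{\beta}{\|\vt\|_{\Sigma_h^k}},\ \amax\Big\},
\end{equation}
where $\beta/0=\infty$. The algorithm fits a linear function to these estimates and adds a bonus:
\begin{align}
\what_h^k&\in\operatorname*{arg\,min}_{w}\ \sup_{v\in\mathcal B^d\setminus\{0\}}\frac{|\ip vw-\cat_h^k(v)|}{\|v\|_{(\Lambda_h^k)^{-1}}},\label{eq:w}\\
Q_h^k&=\min\big\{r_h+\ip{\phi}{\what_h^k}+6b_h^k+12\epsilon_k,\ H\big\},\qquad V_h^k(s)=\max_aQ_h^k(s,a).\label{eq:Q}
\end{align}
The new sample has $\sigma_{h,k}=\sigma_h^k(s_{h,k},a_{h,k})$, where $\sigma_h^k>0$ is the function given by
\begin{equation}\label{eq:sigma}
(\sigma_h^k)^2=\begin{cases}2H^2,&k<K_0,\\[2pt]
\max\big\{20H\big(\cat_h^k(\phi)+b_h^k+\epsilon_k\big),\ K^{-2}\big\},&k\ge K_0.\end{cases}
\end{equation}
Everything with superscript $k$ is determined by the first $k-1$ episodes.

\begin{algorithm}[h]
\caption{\Force{} \citep[Algorithm~1]{force}}\label{alg}
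\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Set $V_{H+1}^k=0$.
\For{$h=H,\dots,1$}
\State Compute $\what_h^k$, $Q_h^k$ and $V_h^k$ by \eqref{eq:data}--\eqref{eq:Q}.
\EndFor
\State Play the policy $\pi_k$ that is greedy for $(Q_h^k)_h$, and weight the new samples by \eqref{eq:sigma}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Formal Regret Guarantee}

\begin{thm}[Main Regret Bound]\label{thm:main}
Let $K\in\mathbb N$ and $\delta\in(0,1/2)$. Run Algorithm~\ref{alg} on a linear MDP with any $\amax\in[0,K^2]$. With probability at least $1-2\delta$,
\[
\Reg\lesssim\sqrt{d^3H^3\Vst_1K}\,\log(HK/\delta).
\]
\end{thm}

\paragraph{Comparison to \citet{force}.}
Their main result, Theorem~4, states that for $\amax=K^2$, with probability at least $1-3\delta$,
\[
\Reg\lesssim\sqrt{d^3H^3\Vst_1K\log^3(HK/\delta)}+d^{7/2}H^3\log^{7/2}(HK/\delta).
\]
This is vacuous for $\delta\ge1/3$. For $\delta<1/3$ we have $\log(HK/\delta)>1$, so it follows from Theorem~\ref{thm:main}.

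\subsection{Computationally Efficient Implementation}
For $\amax=0$ the map $\cat_h^k$ is linear, and \eqref{eq:w} is solved by weighted ridge regression:
\[
\what_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\sigma_{h,\tau}^{-2}\,\phi_{h,\tau}\,V_{h+1}^k(s_{h+1,\tau}).
\]
The algorithm then runs in time polynomial in $d$, $H$, $K$ and $|\mathcal A|$. By Theorem~\ref{thm:main}, it avoids the extra factor $\sqrt d$ paid by the efficient variant in \citet{force}.

\section{Catoni Estimation with Optimistic Weights}\label{sec:cat}

The case $K\le\max\{d,K_0\}$ is immediate and is handled in Appendix~\ref{app:final}. Everywhere else we assume $K>\max\{d,K_0\}$. Then $M\ge K>K_0>400\beta^2>400$, and therefore $\beta\ge60d$.

\begin{defn}[Value Class]
Let $\cV_{H+1}^k=\{0\}$. For $h\le H$, let $\cV_h^k$ consist of the functions
\[
s\mapsto\sup_a\big\{r_h(s,a)+\ip{\phi(s,a)}{w}+\|A\phi(s,a)\|_2+12\epsilon_k\big\},\quad\text{clipped to }[0,H],
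\]
where $w\in\R^d$ and $A\in\R^{d\times d}$ have all entries in $[-M^5,M^5]$.
\end{defn}

\begin{prop}[Confidence Bound]\label{prop:conf}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds for all $h\le H$ and $K_0\le k\le K$. Suppose that $V=V_{h+1}^k$ belongs to $\cV_{h+1}^k$, and that for all $K_0\le\tau<k$,
\begin{equation}\label{eq:hyp}
\sigma_{h,\tau}^2\ge2\,P_h(V^2)(s_{h,\tau},a_{h,\tau})\qquad\text{and}\qquad
\sigma_{h,\tau}^2\ge5H\,b_h^k(s_{h,\tau},a_{h,\tau}).
\end{equation}
Then
\begin{equation}\label{eq:conf}
\big|\cat_h^k(v)-\ip{v}{\theta_h[V]}\big|\le\tfrac34\beta\|v\|_{(\Lambda_h^k)^{-1}}\qquad\text{for all }v\in\mathcal B^d .
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:tech}. The first condition in \eqref{eq:hyp} bounds the second moments of the summands. The second bounds their range, and is used only when $\alpha$ is too small for the Catoni function to damp large values.

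It matters that \eqref{eq:conf} has no additive term. The objective in \eqref{eq:w} divides by the norm of $v$, so an additive term would give no control as $v\to0$. The proof of Lemma~5.2 of \citet{force} passes over this point. With \eqref{eq:conf}, the step from $\cat_h^k$ to $\what_h^k$ is the triangle inequality.

\section{Regret Bound Proof Sketch}

We ignore terms of order $1/K$ here. Appendix~\ref{app:regret} has the full argument.

\subsection{From the Confidence Bound to Optimism}
If \eqref{eq:conf} holds, then $Q_h^k$, before clipping, exceeds $r_h+P_hV_{h+1}^k$ by between $4b_h^k$ and $8b_h^k$. This gives optimism. Since bonuses decrease with $k$, it also gives $V_h^k\le2V_h^\tau$ for $K_0\le\tau<k$. Because the constant in \eqref{eq:conf} is less than $1$, part of the bonus survives in \eqref{eq:sigma}:
\[
(\sigma_h^k)^2\asymp H\big(P_hV_{h+1}^k+b_h^k\big).
\]
The last two facts give \eqref{eq:hyp} in later episodes, which closes an induction.

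\subsection{From Optimism to Regret}
Define the \emph{leverage} $\ell_h^k=\|\phi\|^2_{(\Lambda_h^k)^{-1}}/(\sigma_h^k)^2$, so that $b_h^k=\beta\sigma_h^k\sqrt{\ell_h^k}$. For any $\eta\in(0,1]$, AM--GM gives
\[
Q_h^k\le r_h+(1+\eta)P_hV_{h+1}^k+\mathcal O(H\beta^2/\eta)\min\{1,\ell_h^k\}.
\]
When we unroll this, the factors $1+\eta$ cost $\eta H\Vst_1$ per episode. The clipped leverages sum to $\Otil(dH)$ over the whole run. Hence $\Reg\le\eta H\Vst_1K+\Otil(dH^2\beta^2/\eta)$, and it remains to choose $\eta$.

\section{Conclusion}
The first-order guarantee of \Force{} follows from one uniform exponential inequality, one induction and one multiplicative recursion. The proof shows that the guarantee comes from the weights of the algorithm, and that robust averaging is optional. We do not know whether an equally short argument gives the leading term $d\sqrt{H^2\Vst_1K}$ of \citet{huang} and \citet{zhao}.

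\appendix

\section{Technical Results}\label{app:tech}

\subsection{One Test Function for All Catoni Parameters}
Let $g(y)=\log(1+y+y^2)$ for $y\in\R$.

\begin{lem}\label{lem:g}
The function $g$ is $2$-Lipschitz, $\psi\le g$, and for all $t\in[0,1]$ and $y\in\R$,
\[
\psi_t(y)\le g(y)+\tfrac16y^2\,\mathbf 1\{|y|>\tfrac13\}.
\]
\end{lem}
\begin{proof}
For $y\ge0$ we have $\psi(y)=g(y)$. For $y<0$ we have $g(y)-\psi(y)=\log(1+y^2+y^4)\ge0$. With $p=1+y+y^2$,
\[
g'(y)^2=\frac{4p-3}{p^2}\le\frac43,\qquad g''(y)=\frac{3-2p}{p^2}\ge-\frac13 .
\]
So $G(y)=g(y)+y^2/6$ is convex on $\R$, and $G=g$ is convex on $[-\frac13,\frac13]$, where $p<\frac32$. In both cases $G(0)=0$, so $\psi(ty)\le G(ty)\le tG(y)$. Divide by $t$. The case $t=0$ follows by letting $t\downarrow0$.
\end{proof}

\subsection{A Uniform Exponential Inequality}
For a given step $h$, write $\E_\tau[f]=P_hf(s_{h,\tau},a_{h,\tau})$. This is an integral over a fresh next state, so it makes sense even when $f$ depends on the data.

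\begin{lem}\label{lem:union}
With probability at least $1-\delta$, the following holds for all $h\le H$, $k\le K$, $V\in\cV_{h+1}^k$ and $(u,\zeta)\in[-M^5,M^5]^{d+1}$. The functions $Y_\tau(s)=\sigma_{h,\tau}^{-2}\ip{u}{\phi_{h,\tau}}V(s)-\zeta$ satisfy
\[
\sum_{\tau<k}g\big(Y_\tau(s_{h+1,\tau})\big)\le\sum_{\tau<k}\E_\tau\big[Y_\tau+Y_\tau^2\big]+\frac{\beta^2}{36}.
\]
\end{lem}
\begin{proof}
Since $\log\E_\tau[e^{g(Y_\tau)}]=\log(1+\E_\tau[Y_\tau+Y_\tau^2])\le\E_\tau[Y_\tau+Y_\tau^2]$, it suffices to show that
\[
F:=\sum_{\tau<k}\Big(g\big(Y_\tau(s_{h+1,\tau})\big)-\log\E_\tau\big[e^{g(Y_\tau)}\big]\Big)\le\frac{\beta^2}{36}.
\]
Fix $h$, $k$ and the parameters $(w,A,u,\zeta)$. Both $\phi_{h,\tau}$ and $\sigma_{h,\tau}$ are determined before $s_{h+1,\tau}$ is drawn, so the tower rule gives $\E[e^F]=1$.

There are $(d+1)^2\le4d^2$ scalar parameters. Restricting each to multiples of $M^{-12}$ leaves at most $(2M^{17}+1)^{4d^2}\le M^{72d^2}$ grid points. By Markov's inequality and a union bound, with probability at least $1-\delta$,
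\[
F\le72d^2\log M+\log(HK/\delta)\qquad\text{for all $h$, $k$ and all grid points.}
\]
Rounding arbitrary parameters to the grid changes $V$ by at most $2M^{-11}$ in sup norm, and $\ip{u}{\phi_{h,\tau}}$ by at most $M^{-11}$. Since $\sigma_{h,\tau}^{-2}\le M^2$, $|\ip{u}{\phi_{h,\tau}}|\le M^{11/2}$ and $|V|\le M$, it changes $Y_\tau$ by at most $M^{-3}$. The map $f\mapsto\log\E_\tau[e^f]$ is $1$-Lipschitz in sup norm, so $F$ changes by at most $4KM^{-3}\le1$. Thus $F\le73d^2\log M+\log(HK/\delta)\le\beta^2/36$ for all parameters.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conf}}
Let $\mathcal E$ be the event of Lemma~\ref{lem:union}. The rest of the proof is deterministic. Fix $h$ and $k$ and drop them from the notation. Put $\theta=\theta_h[V]$ and $n=k-1\ge400\beta^2$. Since $\cat$ is odd, it suffices to bound $\cat(v)-\ip v\theta$ from above for $v\ne0$.

\paragraph{Rescaling.}
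With $\vt$ and $\alpha$ as in \eqref{eq:data}, set
\[
\gamma=\max\{\alpha,\ \beta/\|\vt\|_\Lambda\},\qquad u=\gamma\vt,\qquad t=\alpha/\gamma\in[0,1].
\]
Then $\|u\|_\Sigma\le\beta$. If $t=1$, then $\|u\|_2\le\amax KH^2\le M^5$. If $t<1$, then $\|u\|_\Lambda=\beta$, and so $\|u\|_2\le H\beta\le M^5$. Define
\[
f_\tau(s)=\sigma_\tau^{-2}\ip{u}{\phi_\tau}V(s),\qquad q_\tau=\sigma_\tau^{-2}\ip{u}{\phi_\tau}^2,\qquad\text{so that}\quad\sum_{\tau<k}q_\tau=\|u\|_\Sigma^2\le\beta^2 .
\]
For $\tau<K_0$ we have $\sigma_\tau^2=2H^2$, so $f_\tau^2\le q_\tau/2$ pointwise. For $\tau\ge K_0$, the first condition in \eqref{eq:hyp} gives $\E_\tau[f_\tau^2]\le q_\tau/2$. Hence $\sum_\tau\E_\tau[f_\tau^2]\le\beta^2/2$. Let
\[
m=\frac1n\sum_{\tau<k}\E_\tau[f_\tau],\qquad\Delta=\frac{2\beta^2}{3n},\qquad\zeta=m+\Delta .
\]
Jensen's inequality gives $m^2\le\beta^2/(2n)\le1/800$. Also $\Delta\le1/600$, so $|\zeta|\le1/20$. Therefore Lemma~\ref{lem:union} applies to $Y_\tau=f_\tau-\zeta$. Write $y_\tau=Y_\tau(s_{h+1,\tau})=\gamma X_\tau-\zeta$.

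\paragraph{The Sign of the Estimating Function.}
We claim that $\psi_t(y_\tau)\le g(y_\tau)+q_\tau/8$ for every $\tau$. By Lemma~\ref{lem:g}, only the case $t<1$, $|y_\tau|>1/3$ needs checking. This case cannot occur for $\tau\ge K_0$, because then $\|u\|_\Lambda=\beta$ and the second condition in \eqref{eq:hyp} give
\[
|f_\tau|\le\sigma_\tau^{-2}H\beta\|\phi_\tau\|_{\Lambda^{-1}}\le\tfrac15,\qquad\text{so}\quad|y_\tau|\le\tfrac14 .
\]
If it occurs for $\tau<K_0$, then $0.85|y_\tau|\le|y_\tau+\zeta|\le\sqrt{q_\tau/2}$, so $y_\tau^2/6\le q_\tau/8$. This proves the claim.

Next,
\[
\sum_\tau\E_\tau[Y_\tau]=-n\Delta=-\frac{2\beta^2}{3},\qquad
\sum_\tau\E_\tau[Y_\tau^2]=\sum_\tau\E_\tau[f_\tau^2]-nm^2+n\Delta^2\le\frac{\beta^2}2+\frac{\beta^2}{900}.
\]
The claim and Lemma~\ref{lem:union} now give
\[
\gamma\sum_\tau\psi_\alpha\Big(X_\tau-\frac\zeta\gamma\Big)=\sum_\tau\psi_t(y_\tau)\le\Big(-\frac23+\frac12+\frac1{900}+\frac1{36}+\frac18\Big)\beta^2<0 .
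\]
The estimating function is decreasing, so its root satisfies $\cat(v)<\zeta/\gamma=m/\gamma+\Delta/\gamma$.

\paragraph{Concluding the Proof.}
Since $\E_\tau[V]=\ip{\phi_\tau}{\theta}$ and $\|\theta\|_{\Lambda^{-1}}\le H^2\sqrt d$,
\[
m/\gamma=v^\top\Lambda^{-1}\Sigma\theta=\ip v\theta-H^{-2}v^\top\Lambda^{-1}\theta\le\ip v\theta+\sqrt d\,\|v\|_{\Lambda^{-1}} .
\]
Since $\gamma\ge\beta/\|\vt\|_\Lambda=\beta/(n\|v\|_{\Lambda^{-1}})$, we also have $\Delta/\gamma\le\frac23\beta\|v\|_{\Lambda^{-1}}$. Adding these bounds and using $\sqrt d\le\beta/12$ proves \eqref{eq:conf}. \qed

\section{Regret Analysis}\label{app:regret}

\subsection{Optimism}
\begin{lem}\label{lem:opt}
On $\mathcal E$, for all $h\le H$ and $K_0\le k\le K$,
\begin{gather}
P_hV_{h+1}^k+\tfrac14b_h^k\ \le\ \frac{(\sigma_h^k)^2}{20H}\ \le\ P_hV_{h+1}^k+2b_h^k+\epsilon_k+K^{-2},\label{eq:sand-s}\\
\min\{r_h+P_hV_{h+1}^k+4b_h^k+12\epsilon_k,H\}\le Q_h^k\le\min\{r_h+P_hV_{h+1}^k+8b_h^k+12\epsilon_k,H\},\label{eq:sand-q}\\
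V_h^k\in\cV_h^k,\qquad V_h^k\ge\Vst_h,\qquad V_h^k\le2V_h^\tau\ \text{ for }K_0\le\tau<k .\label{eq:V}
\end{gather}
\end{lem}
\begin{proof}
We induct on increasing $k$ and, for each $k$, on decreasing $h$. Statement \eqref{eq:V} is trivial at step $H+1$. Note that $b_h^k$ and $\epsilon_k$ are nonincreasing in $k$.

Consider $(h,k)$, and put $V=V_{h+1}^k\in\cV_{h+1}^k$ and $\theta=\theta_h[V]$. For $K_0\le\tau<k$, use \eqref{eq:sand-s} at $(h,\tau)$, then \eqref{eq:V} at $(h+1,k)$ and $0\le V\le H$:
\[
(\sigma_h^\tau)^2\ge20H\,P_hV_{h+1}^\tau+5Hb_h^\tau\ge10\,P_h(V^2)+5Hb_h^k .
\]
So \eqref{eq:hyp} holds, and Proposition~\ref{prop:conf} gives \eqref{eq:conf}. Substituting \eqref{eq:conf} into \eqref{eq:sigma} gives \eqref{eq:sand-s}.

By \eqref{eq:conf}, the objective in \eqref{eq:w} is at most $\beta$ at $\theta$, and hence also at its minimizer $\what_h^k$. By the triangle inequality,
\[
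|\ip{v}{\what_h^k-\theta}|\le2\beta\|v\|_{(\Lambda_h^k)^{-1}}\qquad\text{for all }v\in\mathcal B^d .
\]
Substituting this into \eqref{eq:Q} gives \eqref{eq:sand-q}. It also gives $\|\what_h^k\|_2\le H\sqrt d+2\beta H\le M^5$.

By \eqref{eq:sand-q}, $Q_h^k\ge\min\{r_h+P_h\Vst_{h+1},H\}$, so $V_h^k\ge\Vst_h\ge0$. Hence $V_h^k$ is the member of $\cV_h^k$ with $w=\what_h^k$ and $A=6\beta(\Lambda_h^k)^{-1/2}$, a matrix of norm at most $6\beta H\le M^5$. Finally, for $K_0\le\tau<k$, applying \eqref{eq:sand-q} in episodes $k$ and $\tau$ gives
\begin{equation}\label{eq:mono}
Q_h^k\le\min\{r_h+2P_hV_{h+1}^\tau+8b_h^\tau+12\epsilon_\tau,H\}\le2Q_h^\tau .
\end{equation}
Maximizing over actions completes \eqref{eq:V}.
\end{proof}

\subsection{Regret Bound}\label{app:final}
Recall that $\ell_h^k=\|\phi\|^2_{(\Lambda_h^k)^{-1}}/(\sigma_h^k)^2$. Let
\[
D_k=\frac1H\sum_{h=1}^H\min\{1,\ell_h^k(s_{h,k},a_{h,k})\}\in[0,1],
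\]
and let $\bar D_k$ be its conditional expectation given the first $k-1$ episodes.

\begin{lem}\label{lem:episode}
On $\mathcal E$, for all $K_0\le k\le K$ and $\eta\in(0,1]$,
\[
\Vst_1-V_1^{\pi_k}\le\eta H\Vst_1+\frac{500H^2\beta^2}{\eta}\bar D_k+\frac HK .
\]
\end{lem}
\begin{proof}
Put $L=500H\beta^2/\eta$. By AM--GM and \eqref{eq:sand-s},
\[
10b_h^k=10\beta\sigma_h^k\sqrt{\ell_h^k}\le\frac{\eta(\sigma_h^k)^2}{20H}+L\ell_h^k\le\eta P_hV_{h+1}^k+2b_h^k+\epsilon_k+K^{-2}+L\ell_h^k .
\]
Subtract $2b_h^k$ and insert the result into \eqref{eq:sand-q}. Since $13\epsilon_k+K^{-2}\le1/K$ and $Q_h^k\le H\le L$,
\[
Q_h^k\le(1+\eta)P_hV_{h+1}^k+r_h+L\min\{1,\ell_h^k\}+1/K .
\]
This holds at every state-action pair, and at the action chosen by $\pi_k$ the left side equals $V_h^k$. Hold these functions fixed and integrate along a fresh trajectory of $\pi_k$. The last three terms are nonnegative, so
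\[
\Vst_1\le V_1^k(s_1)\le(1+\eta)^H\big(V_1^{\pi_k}+LH\bar D_k+H/K\big).
\]
Divide by $(1+\eta)^H$ and use $(1+\eta)^{-H}\ge1-\eta H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\iota=\log(HK/\delta)\ge\log2$. If $K>d$, then $M\le HK$, so $\beta^2\lesssim d^2\iota$ and $K_0\lesssim d^2\iota$. Consequently, if $K\le\max\{d,K_0\}$, then $K\lesssim d^2\iota$, and the theorem follows from $\Reg\le\Vst_1K\le\sqrt{HK\cdot\Vst_1K}$. Now assume $K>\max\{d,K_0\}$.

\emph{Summing the leverages.}
We have $\det\Lambda_h^{k+1}=(1+\ell_h^k(s_{h,k},a_{h,k}))\det\Lambda_h^k$ and $\Lambda_h^{K+1}\preceq(H^{-2}+K^3)I$. Since $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$,
\[
\sum_{k=1}^KD_k\le\frac2H\sum_{h=1}^H\log\frac{\det\Lambda_h^{K+1}}{\det\Lambda_h^1}\le2d\log(1+H^2K^3)\le6d\iota .
\]
Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional expectation of $e^{-D_k}$ is at most $e^{-\bar D_k/2}$. Hence $\exp(\sum_k(\bar D_k/2-D_k))$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta$,
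\begin{equation}\label{eq:lev}
\sum_{k=1}^K\bar D_k\le2\sum_{k=1}^KD_k+2\log(1/\delta)\le14d\iota .
\end{equation}

\emph{Finishing the proof.}
With probability at least $1-2\delta$, both $\mathcal E$ and \eqref{eq:lev} hold. Each episode $k<K_0$ has regret at most $H$. Summing Lemma~\ref{lem:episode} over the other episodes gives, for every $\eta\in(0,1]$,
\[
\Reg\le B+\eta H\Vst_1K+\frac{B}{\eta H},\qquad\text{where }B=HK_0+7000H^3\beta^2d\iota\lesssim d^3H^3\iota^2 .
\]
If $\Vst_1K>B$, choose $\eta=H^{-1}\sqrt{B/(\Vst_1K)}$ to get $\Reg\le3\sqrt{B\Vst_1K}$. Otherwise $\Reg\le\Vst_1K\le\sqrt{B\Vst_1K}$.
\end{proof}

\end{document}
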